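# An Isoperimetric Lower Bound for the Convergence Factor of the Poisson Solver Eigenvalue Iteration with Positive Shift

Claude

*Autonomous unpublished manuscript*

The ground state of $-\Delta+P$ can be computed by an iteration that solves one shifted Poisson equation per step. For positive shifts, the convergence factor of the limiting iteration is bounded from below, for every region and every bounded potential. The bound depends only on the dimension $d$ and on one ratio $\beta\in(0,1)$, and it carries over to fine difference meshes with a uniform error. It is attained on the whole space when $d=2$ and $\beta\ge1/10$, and when $\beta\ge d/(d+1)$ in any dimension $d\ge2$. The optimal potential is then a flat well with an inverse square tail. The optimum is also found asymptotically as $\beta\to0$. The limit $\beta\to1$ contains the Ashbaugh–Benguria theorem.

## 1. Introduction

We ask how fast a Poisson solver can deliver the lowest eigenfunction of

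$$Au:=(-\Delta+P)u=\lambda_1u \tag{1.1}$$

on an open set $\Omega\subset\mathbb R^d$, $d\ge2$, with Dirichlet conditions. The potential $P$ is real and bounded, and the bottom $\lambda_1$ of the spectrum is assumed to be an eigenvalue.

For the five-point version of (1.1), Ruhe [12] proposed the iteration

$$\phi_{s+1}=(-\Delta+p-\mu_s)^{-1}(p-P)\phi_s, \tag{1.2}$$

where $\mu_s$ is the Rayleigh quotient of $\phi_s$ and $p$ is a parameter. He showed that its local behavior is governed by the limiting operator

$$M=V^{-1}H,\qquad V=-\Delta+K,\qquad H=p-P,\qquad K=p-\lambda_1 .$$

We assume that $K>0$. This covers the natural choice $p=0$ for a bound state, $\lambda_1<0$. Then $M$ is selfadjoint on $W_0^{1,2}(\Omega)$ with respect to the form $(Vv,v)=\int(|\nabla v|^2+Kv^2)$, and $Mu=u$. The *convergence factor* $R$ is the spectral radius of $M$ on the $V$-orthogonal complement of $u$, so that

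$$R\ge\rho_2:=\sup\{(Hv,v)/(Vv,v):\ v\ne0,\ (Vv,u)=0\}. \tag{1.3}$$

Theorem 3 of [12] bounds $\rho_2$ from above, using the gap $\lambda_2-\lambda_1$ and the spread of $P$. Its lower bound is nonpositive when $p$ lies in the range of $P$, so it leaves open how small $R$ can be. Later analyses of preconditioned eigensolvers [9, 1] also give upper bounds, and take the quality of the preconditioner as given. The question applies as well to the Green's function iterations of quantum mechanics [8, 5], which use the same Birman–Schwinger operator $M$.

Put

$$\sigma=\operatorname{ess\,sup}H,\qquad \beta=K/\sigma . \tag{1.4}$$

Since $(Hu,u)=(Vu,u)>K\|u\|^2$, we have $0<\beta<1$. For $p=0$, $\beta$ is the binding energy divided by the depth of the well. We prove that

$$R\ge\rho_*(\beta)$$

for all $\Omega$ and $P$, where $\rho_*$ is determined by an equation in Bessel functions. This is best possible if $d=2$ and $\beta\ge1/10$, or if $\beta\ge d/(d+1)$.

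The closest earlier results belong to spectral geometry. Ashbaugh and Benguria [2] proved that the ball maximizes $\lambda_2/\lambda_1$ for the Dirichlet Laplacian. This has been extended to Schrödinger operators [3] and to sums of reciprocal gaps [10]. In those problems the mass density is constant. The ratio bounds we know for variable densities (see [11]) require a positive density and have constants that depend on it. In (1.3) the density $H$ is arbitrary below its maximum and may vanish or change sign, and the extremal density has to be found. We know of no earlier sharp bound for this problem with $0<\beta<1$.

We borrow the centering of trial functions from Weinberger [13] and Hersch [6], and the quotient of Bessel functions with its Riccati equation from [2]. For the Dirichlet Laplacian, an estimate that replaces rearrangement appears in [10, Proposition 4.3]. An energy identity extending it is used in [7], where it is credited to Song and Zhang. Our identity (3.2) is of the same kind.

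Section 2 constructs the comparison potential. Section 3 proves the lower bound for the differential and difference equations. Section 4 treats sharpness and small $\beta$. Section 5 contains examples, including an extension to all constant-coefficient splittings on the whole space.

## 2. Formulation of the Comparison Problem

Multiplying lengths by $\sigma^{1/2}$ changes neither $R$ nor $\beta$. Unless otherwise stated we therefore take

$$V=-\Delta+\beta,\qquad H\le1 .$$

Write $r=|x|$, $\nu=d/2-1$ and $a=(1-\beta)^{1/2}$, and let $j_\nu$ be the first positive zero of $J_\nu$. The function $U_0=r^{-\nu}J_\nu(ar)$ is positive and decreasing up to $\ell=j_\nu/a$. For $c>0$ put

$$k=(a^2+1/c)^{1/2},\qquad F(r)=J_{\nu+1}(kr)/J_\nu(ar).$$

Bessel's equation gives

$$(r^{d-1}U_0^2F')'=r^{d-1}U_0^2\Big(\frac{d-1}{r^2}-\frac1c\Big)F. \tag{2.1}$$

Let $\bar c$ be the value of $c$ for which $k\ell=j_{\nu+1}$. For $c<\bar c$, the function $F$ is positive on $(0,j_{\nu+1}/k)$ and vanishes at both ends. On this interval the flux $r^{d-1}U_0^2F'$ starts at zero, increases, and then decreases. Hence $F$ has exactly one critical point $r_0=r_0(c)$ there. It is nondegenerate, and so depends continuously on $c$. Define

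$$H_c(x)=\begin{cases}1,&r\le r_0,\\ (d-1)c/r^2,&r>r_0,\end{cases}
\qquad
w(x)=\frac{F(\min(r,r_0))}{F(r_0)}\,\frac xr . \tag{2.2}$$

**Lemma.** *We have*

$$r_0^2\ge(d+1)c. \tag{2.3}$$

*For exactly one $c=c(\beta)\in(0,\bar c)$, the largest eigenvalue of $V^{-1}H_c$ on $\mathbb R^d$ equals $1$. Write $H_*$ for this $H_c$, and $U$ for the positive eigenfunction. Then*

$$VU=H_*U,\qquad cV(Uw)=(1+c)H_*Uw. \tag{2.4}$$

*Proof.* Put $b=-rU_0'/U_0\ge0$ and $q=rF'/F$. By (2.1),

$$rq'=(1-q)(d-1+q)+2bq-r^2/c .$$

Near zero,

$$q=1-\frac{1/c-2a^2/d}{d+2}\,r^2+O(r^4).$$

Thus initially $q>1-s$, where $s=r^2/((d+1)c)$. At a first point of contact with $s<1$ we would have $rq'\ge-s-s^2>-2s=r(1-s)'$, which is impossible. This proves (2.3).

By the product formula, $tJ_{\nu+1}'(t)/J_{\nu+1}(t)$ decreases on $(0,j_{\nu+1})$. Hence $q$, and with it $r_0$, increases with $c$. By (2.3), $H_c\le1$, and so $H_c$ increases with $c$. It also depends continuously on $c$ in $L^d$. By Sobolev's inequality, the largest eigenvalue $\Lambda(c)$ of the compact operator $V^{-1}H_c$ is continuous. It is strictly increasing, since its eigenfunction is positive.

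As $c\to0$ we have $r_0<j_{\nu+1}c^{1/2}\to0$ and $H_c\le\min(1,r_0^2/r^2)$, so $\Lambda\to0$.

At $c=\bar c$ the flux vanishes at $0$ and at $\ell$, and is therefore positive in between. It follows that $r_0\to\ell$ as $c\to\bar c$. For the limiting density, the function $U_0$, continued by zero beyond $\ell$, has Rayleigh quotient $1$. It is not the positive eigenfunction, so $\Lambda(\bar c-)>1$. This proves the existence and uniqueness of $c(\beta)$.

The function $U$ is radial, and is a multiple of $U_0$ for $r\le r_0$. There $-\Delta(Uw)=k^2Uw$. For $r>r_0$ we have $V(Uw)=(H_*+(d-1)/r^2)Uw$. Both formulas agree with (2.4), and $Uw$ is $C^1$ because $F'(r_0)=0$. ∎

From now on $c=c(\beta)$, and we define

$$\rho_*(\beta)=\frac{c}{1+c}. \tag{2.5}$$

For $r>r_0$, $U$ is a multiple of $r^{-\nu}\mathcal K_\tau(\beta^{1/2}r)$, where $\mathcal K_\tau$ is the Macdonald function and $\tau^2=\nu^2-(d-1)c$. The order $\tau$ may be imaginary. With

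$$\eta=ar_0<j_\nu,\qquad \xi=kr_0<j_{\nu+1},\qquad \zeta=\beta^{1/2}r_0,$$

the numbers $c$ and $r_0$ satisfy

$$b_0:=\frac{\eta J_{\nu+1}(\eta)}{J_\nu(\eta)}
=d-1-\frac{\xi J_\nu(\xi)}{J_{\nu+1}(\xi)}
=\nu-\frac{\zeta\mathcal K_\tau'(\zeta)}{\mathcal K_\tau(\zeta)} . \tag{2.6}$$

Each member equals $-r_0U'(r_0)/U(r_0)$.

Both $U$ and $w$ are $C^1$ on $\mathbb R^d$ and smooth up to the sphere $r=r_0$ from either side. Off that sphere, each derivative of $w$ is bounded, and each derivative of $U$ is bounded by a multiple of $U$. Finally,

$$\psi:=1-|w|^2\ge0,\qquad H_*\psi=\psi. \tag{2.7}$$

## 3. Rate of Convergence

**Theorem 1.** *For every problem (1.1) and every $p>\lambda_1$,*

$$R\ge\rho_2\ge\rho_*(\beta).$$

*If $\rho_2=\rho_*(\beta)$, then $\Omega$ is $\mathbb R^d$ up to a null set, and $H=H_*$ almost everywhere after scaling and translation.*

*Proof.* Continue $u$ by zero outside $\Omega$. The measure $Hu^2dx$ may be signed, but its total mass $(Vu,u)$ is positive. By dominated convergence, the continuous vector field

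$$x_0\mapsto\int Hu^2\,w(x-x_0)\,dx$$

points inward on large spheres. It has a zero by Brouwer's theorem, and we take that zero as the origin. The functions $v_i=uw_i$ then satisfy $(Vv_i,u)=(Hv_i,u)=0$.

Put

$$N=\int H|w|^2u^2,\qquad E=\int|\nabla w|^2u^2 .$$

Testing $Vu=Hu$ against $u|w|^2$ gives $\sum_i(Vv_i,v_i)=N+E$, and this number is positive. By (1.3),

$$N\le\rho_2(N+E). \tag{3.1}$$

It remains to show that $N\ge cE$. With $g=\nabla U/U$ and $m=1+c\psi$, we claim that

$$N-cE=\int m\,|\nabla u-gu|^2+(1+c)\int(1-H)\psi u^2 . \tag{3.2}$$

Let $L=\Delta+2g\cdot\nabla$. The equations (2.4) say that

$$\operatorname{div}g+|g|^2=\beta-H_*,\qquad -cLw=H_*w .$$

Since $u^2\in W^{1,1}(\mathbb R^d)$ and $mg$ is bounded and Lipschitz, we can expand the square and integrate by parts:

$$\int m|\nabla u-gu|^2=\int m(|\nabla u|^2+\beta u^2)+\int(g\cdot\nabla m-H_*m)u^2 .$$

Testing $Vu=Hu$ against $mu$ shows that the first integral on the right equals $\int(Hm+\frac12\Delta m)u^2$. Hence

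$$\int m|\nabla u-gu|^2=\int\big[(H-H_*)m+\tfrac12Lm\big]u^2 .$$

Now

$$\tfrac12Lm=H_*|w|^2-c|\nabla w|^2,\qquad m=|w|^2+(1+c)\psi .$$

By (2.7), the bracket equals $H|w|^2-c|\nabla w|^2-(1+c)(1-H)\psi$. This proves (3.2).

Both terms on the right of (3.2) are nonnegative, so (3.1) gives $\rho_2\ge c/(1+c)$. Equality forces $\nabla(u/U)=0$ on $\mathbb R^d$. Then $u$ is a multiple of $U$, and the last assertion follows. ∎

The proof uses no rearrangement, which allows us to repeat it on a mesh. Let $\Omega_h$ be any finite connected subset of $h\mathbb Z^d$, and let $\Delta_h$ be the $(2d+1)$-point Laplacian with zero values outside $\Omega_h$. Define $\lambda_1,\sigma,\beta,\rho_2$ and $R$ as before, using $\Delta_h$.

**Theorem 2.** *There is a constant $C_0$, depending only on $d$ and $\beta$, such that every difference problem with $p>\lambda_1$ and $h\sigma^{1/2}\le1/C_0$ satisfies*

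$$R\ge\rho_2\ge\rho_*(\beta)-C_0h\sigma^{1/2}.$$

No smoothness of the potential or the region enters the constant.

*Proof.* Take $\sigma=1$, $u\ge0$ and $\sum u_x^2=1$. All constants below depend only on $d$ and $\beta$. Center $w$ and $U$ as before, using sums in place of integrals. Then (3.1) holds with

$$N=\sum_xH_x|w_x|^2u_x^2,\qquad E=h^{-2}\sum_{\{x,y\}}u_xu_y|w_x-w_y|^2\ge0,$$

where $\{x,y\}$ runs over the edges of the lattice. Again $N+E=\sum_i(Vv_i,v_i)$.

Put $m_{xy}=1+c-c\,w_x\cdot w_y\ge1$. Then $m_{xx}=m_x$ and $m_x+m_y+c|w_x-w_y|^2=2m_{xy}$. Using $H\le1$ and $Hu=Vu$, we get

$$\begin{aligned}
N-cE+(1+c)\sum\psi u^2&\ge(Vu,mu)-cE\\
&=(\beta+2dh^{-2})\sum_x m_xu_x^2-2h^{-2}\sum_{\{x,y\}}m_{xy}u_xu_y\\
&\ge\sum_xu_x^2\,\big((-\Delta_h+\beta)\Phi_x\big)(x),
\end{aligned}$$

where $\Phi_x(y)=m_{xy}U(y)/U(x)$ for $y\in\mathbb R^d$, and the last $\Delta_h$ is the stencil on the whole lattice. The last step uses $2u_xu_y\le u_x^2U_y/U_x+u_y^2U_x/U_y$.

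By (2.4),

$$\big((-\Delta+\beta)\Phi_x\big)(y)=(1+c)H_*(y)(1-w_x\cdot w_y)\,U(y)/U(x). \tag{3.3}$$

At $y=x$ this equals $(1+c)\psi(x)$.

We next estimate the truncation error. The function $\Phi_x$ is $C^1$. For $|y-x|\le1$, its third derivatives are uniformly bounded on each side of the sphere $r=r_0$. Across the sphere only the second normal derivative can jump, and its jump is that of $\Delta\Phi_x$. Since $|w_y|=1$ on the sphere, (3.3) shows that the jump at $y$ is $O(|x-y|)$. A mesh line meets the sphere at most twice, so the second derivatives vary by $O(h)$ along the stencil at $x$. The truncation error is therefore $O(h)$ at every point, and

$$N-cE\ge-Ch. \tag{3.4}$$

It remains to bound $N+E$ from below. We have

$$\sum_{\{x,y\}}(u_x-u_y)^2=h^2(-\Delta_hu,u)\le h^2 .$$

Writing $2u_xu_y=u_x^2+u_y^2-(u_x-u_y)^2$, and using that $\nabla w$ is Lipschitz, we obtain $E=\sum|\nabla w|^2u^2+O(h)$. Now $N+E\ge E-Ch$ by (3.4), while $N+E\ge\beta\sum|w|^2u^2$ because $V\ge\beta$. Adding these gives

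$$2(N+E)\ge\inf\,(\beta|w|^2+|\nabla w|^2)-O(h).$$

The infimum is positive: $|w|=1$ outside a ball, and $w$ vanishes only at its center, where $\nabla w\neq0$. For small $h$, (3.4) thus gives $(1+c)N\ge(c-C'h)(N+E)$, and (3.1) completes the proof. ∎

## 4. The Fastest Potentials

By (2.4), $\rho_*$ is an eigenvalue of $V^{-1}H_*$. To show that the bound is attained, we must exclude eigenvalues between $\rho_*$ and $1$.

**Theorem 3.** *Suppose that $\beta\ge d/(d+1)$, or that $d=2$ and $\beta\ge1/10$. Then the problem with $\Omega=\mathbb R^d$, $P=-H_*$ and $p=0$ has $R=\rho_*(\beta)$.*

*Proof.* Here $\lambda_1=-\beta$ and $\sigma=1$. The operator $M$ is compact and nonnegative, so $R=\rho_2$. We separate variables. Among spherical harmonics of degree one, $\rho_*$ is the largest eigenvalue, because the radial factor of $Uw$ is positive. Higher degrees give smaller eigenvalues.

For degree zero, let $Y$ be the regular radial solution of $\rho_*VY=H_*Y$. If the second radial eigenvalue exceeded $\rho_*$, Sturm's comparison theorem would give a zero of $Y$ on each side of the node of its eigenfunction. It is therefore enough to prove that $Y$ has at most one zero.

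For $r\le r_0$ we have $Y=r^{-\nu}J_\nu(kr)$, and $Y'<0$ on $(0,r_0]$ since $\xi<j_{\nu+1}$. By (2.6), $Y(r_0)\le0$ exactly when $b_0\ge d-1$.

The function $b=-rU'/U$ satisfies

$$rb'=b^2-(d-2)b+(H_*-\beta)r^2. \tag{4.1}$$

It increases for $r<r_0$, by the product formula for $J_\nu$. For $r>r_0$, the function $z=rb'$ obeys $rz'=(2b-d+2)z-2\beta r^2$. If $z$ were nonpositive anywhere, it would be negative from then on, contrary to $b\to\infty$. Thus $b$ increases everywhere. From $z(r_0+)>0$ we also get

$$\beta r_0^2<b_0^2-(d-2)b_0+(d-1)c. \tag{4.2}$$

*Case 1: $b_0\ge d-1$.* Put $G=-Y/U$, and let dots denote derivatives with respect to $t=\log(r/r_0)$. At $t=0$ we have $G\ge0$ and $\dot G=-rY'/U+b_0G>G$. For $t>0$,

$$\ddot G+(d-2-2b)\dot G+(d-1)G=0 .$$

As long as $\dot G\ge0$, it follows that

$$\ddot G-\dot G=(2b-d+1)\dot G-(d-1)G\ge(d-1)(\dot G-G).$$

Hence $\dot G>G\ge0$ for all $t\ge0$, and $Y$ has no zero beyond $r_0$.

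*Case 2: $b_0<d-1$.* For $r<r_0$, (4.1) gives $(b/r)'<a^2$, so $b_0<(1-\beta)r_0^2$. By (4.2) and (2.3),

$$\beta r_0^2<b_0+(d-1)c<\Big(1-\beta+\frac{d-1}{d+1}\Big)r_0^2 .$$

Thus $\beta<d/(d+1)$, and only $d=2$, $\beta\ge1/10$ remains.

Now $Y>0$ on $[0,r_0]$, so $\xi<j_0$. Since $j_0^2<5.8$, we have

$$3c\le r_0^2<5.8\,c. \tag{4.3}$$

We claim that $1/15<c<3/2$. From (4.1) we get $(1-\beta)r_0^2\le2b_0<2$, and from (4.2) we get $\beta r_0^2<1+c$. Adding gives $3c\le r_0^2<3+c$, which is the upper bound.

For the lower bound, apply the isoperimetric Sobolev inequality $\|v\|_2\le(4\pi)^{-1/2}\|\nabla v\|_1$ to $U^2$, with $\|U\|_2=1$. This gives

$$\beta=\int H_*U^2-\|\nabla U\|_2^2
\le\pi^{-1/2}\|H_*\|_2\|\nabla U\|_2-\|\nabla U\|_2^2
\le\frac{\|H_*\|_2^2}{4\pi}.$$

The last member equals $(r_0^2+c^2/r_0^2)/4$, which is less than $3c/2$ by (4.3). Hence $c>1/15$.

For $t>0$ the equation for $Y$ is

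$$-\ddot Y+\beta r_0^2e^{2t}Y=(1+c)Y .$$

Since $e^t\ge et$, the potential here is at least $\omega^2t^2$, where $\omega^2=0.3e^2c$. The lowest Dirichlet eigenvalue of $-d^2/dt^2+\omega^2t^2$ on the half line is $3\omega$. For $1/15<c<3/2$ we have

$$9\omega^2>19c>(1+c)^2 .$$

If $Y$ had two zeros in $t>0$, its restriction to the interval between them would give $3\omega\le1+c$, a contradiction. ∎

By Theorem 1, this optimal potential is unique up to scaling, translation and an additive constant. Its factor is also approached by the difference problems of [12]. Restrict $P=-H_*$ to a mesh in a cube, take $p=0$, let $h\to0$, and then let the cube grow. The usual convergence of difference eigenvalues and the minimax principle show that the ratio (1.4) tends to $\beta$ and that $R\to\rho_*(\beta)$.

Let $R_d(\beta)$ be the infimum of $R$ over all problems (1.1) and all $p>\lambda_1$ with ratio $\beta$. We have shown that $R_d=\rho_*$ in the ranges of Theorem 3. For smaller $\beta$ we do not know the exact value, but Hersch's conformal trial functions give its behavior at zero. The case $d\ge3$ is a direct adaptation of [6] (compare [4]). In the plane the bound $H\le1$ must also be used.

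**Theorem 4.** *As $\beta\to0$,*

$$R_2(\beta)=\frac{1+o(1)}{2\log(1/\beta)} .$$

*For $d\ge3$ we have $R_d(\beta)\ge(d-2)/(d+2)$ for all $\beta\in(0,1)$, with equality in the limit $\beta\to0$.*

*Proof.* Let $X(x)=(2x,|x|^2-1)/(|x|^2+1)\in S^d$. For $|y|<1$, let $\Gamma_y$ be the Möbius translation of the unit ball of $\mathbb R^{d+1}$ that takes $0$ to $y$. As $y\to y_0\in S^d$, $\Gamma_y$ tends to $y_0$ at every point of $S^d$ but one. Hence $y\mapsto\int Hu^2\,\Gamma_y\circ X$ extends continuously to the closed ball, with boundary values $(Vu,u)y$. It therefore has a zero.

Up to an orthogonal transformation, $\Gamma_y\circ X$ has the form $\tilde w=X((x-x_0)/t)$ with $t>0$. Taking $x_0=0$, we have

$$\int Hu^2\tilde w=0,\qquad|\tilde w|=1,\qquad|\nabla\tilde w|^2=\frac{4dt^2}{(t^2+r^2)^2}.$$

The argument for (3.1), now with $N=(Vu,u)$, gives

$$\frac1{\rho_2}\le1+\frac1{(Vu,u)}\int\frac{4dt^2u^2}{(t^2+r^2)^2}. \tag{4.4}$$

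Put $Q=(1+r^2)^{-2}$. By stereographic projection, the two lowest eigenvalues of $-\Delta v=\theta Qv$ are $d(d-2)$ and $d(d+2)$. For $d\ge3$, the first of these and a scaling bound the right side of (4.4) by $1+4/(d-2)$. This is the stated lower bound.

For $d=2$, the radial Green's function of $V$ has diagonal $(I_0\mathcal K_0)(\beta^{1/2}r)$. The expansions at zero and infinity give $(I_0\mathcal K_0)(s)\le\log(1+C/s)$ with an absolute constant $C$. Applying the resulting pointwise bound along each ray, we find for every radial $W\ge0$

$$\int Wv^2\le(Vv,v)\int_0^\infty W(r)\log\Big(1+\frac{C}{\beta^{1/2}r}\Big)r\,dr. \tag{4.5}$$

With Jensen's inequality, (4.4) becomes

$$1/\rho_2\le1+4\log\big(1+C'/(\beta^{1/2}t)\big). \tag{4.6}$$

We need a lower bound for $t$. The last component of the centering condition, together with $H\le1$, gives

$$(Vu,u)=\int Hu^2(1-\tilde w_3)\le\int\frac{2t^2u^2}{t^2+r^2}.$$

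Fix $0<\delta<1$, and use (4.5) with $\log(1+s)\le s^\delta/\delta$. We obtain $1\le C_\delta t^2(\beta^{1/2}t)^{-\delta}$, and so $t\ge\beta^{\delta/2}/C_\delta'$. By (4.6),

$$1/\rho_2\le2(1+\delta)\log(1/\beta)+C_\delta'' .$$

Since $\delta$ is arbitrary, the planar lower bound follows.

For the upper bounds, let $\Lambda_1>\Lambda_2$ be the two largest eigenvalues of $(-\Delta+\varepsilon^2)^{-1}Q$ on $\mathbb R^d$. Take $P=-Q/\Lambda_1$ and $p=0$. Then

$$\beta=\varepsilon^2\Lambda_1,\qquad R=\frac{\Lambda_2}{\Lambda_1}\le\frac1{d(d+2)\Lambda_1}.$$

For $d\ge3$, $\Lambda_1\to1/(d(d-2))$ as $\varepsilon\to0$, which gives the stated limit.

For $d=2$, put $S=\log(1/\varepsilon)$ and use the trial function $v=\min(1,S^{-1}\log_+(1/(\varepsilon r)))$. It has

$$\int|\nabla v|^2=2\pi/S,\qquad\varepsilon^2\int v^2=O(S^{-2}),\qquad\int Qv^2\to\pi .$$

Thus $\Lambda_1\ge(\frac12+o(1))S$, while (4.5) gives $\Lambda_1=O(S)$. Hence $\log(1/\beta)\sim2S$ and $R\le(1+o(1))/(4S)$.

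In both cases $\beta$ is continuous in $\varepsilon$ and tends to zero, so all small values of $\beta$ occur. ∎

## 5. Examples

**Example 1.** *Other fast solvers.* It is recommended in [12] to choose the splitting so that a condition number $\kappa$ is least, and then to damp or accelerate. For a well in the whole space, our bound limits what any constant-coefficient splitting can achieve.

Let $\Omega=\mathbb R^d$, let $P\to0$ at infinity, and let $\lambda_1<0$. Let $V,\rho_2$ and $\beta$ refer to $p=0$. Let $T$ be any positive translation-invariant form on $W^{1,2}(\mathbb R^d)$, such as a Laplacian with another shift or a Fourier multiplier. Suppose that $0<\gamma_1\le\gamma_2$ and

$$\gamma_1(Tv,v)\le((A-\lambda_1)v,v)\le\gamma_2(Tv,v)\quad\text{whenever }(Tv,u)=0 .$$

Then

$$\kappa:=\gamma_2/\gamma_1\ge1/(1-\rho_2)\ge1+c(\beta). \tag{5.1}$$

Indeed, the upper inequality extends to all $v$, because $(A-\lambda_1)u=0$. Translating $v$ to infinity gives $(Vv,v)\le\gamma_2(Tv,v)$. Now let $(Vv,u)=0$, and choose $v'=v-\alpha u$ with $(Tv',u)=0$. Then

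$$((V-H)v,v)=((V-H)v',v')\ge\gamma_1(Tv',v')\ge\kappa^{-1}(Vv',v')\ge\kappa^{-1}(Vv,v).$$

Thus $1-\rho_2\ge1/\kappa$, and Theorem 1 gives (5.1).

The optimally damped factor $(\kappa-1)/(\kappa+1)$ is consequently at least $c/(2+c)$. In the ranges of Theorem 3, equality holds for $P=-H_*$ and $T=V$. These are statements about stationary iterations, and do not exclude superlinear convergence of conjugate gradients.

**Example 2.** *Constant potential.* Let $\Omega$ be bounded and $P=0$. Then $1-\beta=\lambda_1/p$ and $\rho_2=p/(p+\lambda_2-\lambda_1)$, so Theorem 1 reads

$$\frac{\lambda_2}{\lambda_1}\le1+\frac1{(1-\beta)c}=\frac{\xi^2}{\eta^2}.$$

Let $p\to\infty$, so that $\beta\to1$. By (4.2) and (2.3),

$$\frac{b_0^2}{\eta^2}>\frac1{1-\beta}\Big(\beta-\frac{d-1}{d+1}\Big)\to\infty .$$

Then (2.6) forces $\eta\to j_\nu$ and $\xi\to j_{\nu+1}$. We recover the theorem of [2], $\lambda_2/\lambda_1\le j_{\nu+1}^2/j_\nu^2$, as an endpoint of Theorem 1. For $\beta<1$ in the ranges of Theorem 3, however, a flat spherical well without the tail is not optimal, by the equality statement of Theorem 1.

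**Example 3.** *The restrictions are needed.* In Example 2, take $\Omega$ connected and let $p$ decrease to zero. The shift $K$ becomes negative, $V$ stays positive definite, and $R\to0$. In particular the bound $(d-2)/(d+2)$ fails for negative shifts. On a mesh, a well occupying a single point gives, with $p=0$, an $H$ of rank one, so that $R=0$. Theorem 2 therefore needs a mesh that resolves the length $\sigma^{-1/2}$.

**Example 4.** *A numerical value.* For $d=2$ and $\beta=1/2$, an approximate solution of (2.6), used in none of the proofs, is $\eta=\zeta\approx1.54$ and $\xi\approx2.67$. This gives $c\approx0.99$ and $\rho_*\approx0.50$. So if the ground level lies halfway down a planar well, the limiting iteration with $p=0$ gains at best about one binary digit per Poisson solve from a general starting vector, whatever the shape of the well. On the whole plane, with $P\to0$ at infinity, no constant-coefficient splitting with damping brings the factor below about $0.33$.
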